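# Nearly Tight Approximation Ratios for the Least-Core Values of Truncated Submodular Profit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a truncated submodular profit game, a coalition $S$ earns $\sigma(S)$ if $\sigma(S)\ge\eta$ and nothing otherwise. Here $\sigma$ is monotone submodular and is given by a value oracle. We study how well randomized polynomial-time algorithms can approximate the least-core values when $\theta=\eta/\sigma(V)\in(0,1)$ is fixed.

For the absolute least-core value and $\theta>1/2$, we prove that the optimal ratio is
$$\frac1{2\sqrt{1-\theta}}+\frac32+O\big(\sqrt{1-\theta}\big).$$
For $\theta\le1/2$ it lies between $3/2+\sqrt2$ and $4$. If the stand-alone value of every player is a vanishing fraction of $\sigma(V)$, we find the optimal ratio exactly: it is $2$ for $\theta\le1/2$ and $1+1/(2\sqrt{\theta(1-\theta)})$ otherwise. For the relative least-core value of general games, the optimal ratio is $\Theta(1/(\theta\sqrt{1-\theta}))$.

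These multiplicative guarantees replace the additive guarantee stated by Chen, Shan, Sun and Zhang, which we show to be unattainable.

## 1 Introduction

Suppose that several influential users of a social network sell their joint reach to an advertiser. Their audiences overlap, so the reach of a group is a submodular function. The advertiser pays only if the reach passes a threshold. However the payment is divided, some subgroup can usually do better on its own, and one would like to make this incentive as small as possible.

Chen, Shan, Sun and Zhang [7] modelled this situation as a cooperative game with a truncated submodular profit function. They showed that the core is empty unless there is a veto player or the submodular function is additive. In all other cases, stability has to be measured by a least-core value.

**Solution Concepts.** Let $f$ be a profit function on the player set $V=\{1,\dots,n\}$. An *allocation* is a vector $x\ge0$ with $x(V)=f(V)$, where $x(S)=\sum_{i\in S}x_i$.

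**Definition 1.** The *absolute least-core value* (ALCV) is $\varepsilon^*=\min_x\max_S\,(f(S)-x(S))$, where $x$ ranges over allocations.

**Definition 2.** The *relative least-core value* (RLCV) is $r^*=\min_x\max_{S:f(S)>0}\,(f(S)-x(S))/f(S)$.

The main approximation result of [7], their Theorem 6, states that one can efficiently compute a number between $\varepsilon^*$ and
$$\min\{\varepsilon^*+\sigma(V)-\eta+2\delta,\ \max\{3\varepsilon^*,\eta\}\}.$$
For $0<\eta<\sigma(V)$, neither term gives a bounded approximation ratio. Approximating RLCV for $\eta>0$ is left open there.

**Contributions.** Put $\theta=\eta/\sigma(V)$, $s=1-\theta$, $\nu=\max_i\sigma(\{i\})/\sigma(V)$, and
$$\rho=\begin{cases}2,&0<\theta\le1/2,\\[1mm] 1+\dfrac1{2\sqrt{\theta s}},&1/2\le\theta<1.\end{cases}$$
For fixed $\theta\in(0,1)$ and $\delta>0$ we prove the following bounds (Theorems 1, 3 and 4). The algorithms are randomized and also return an allocation. Any fixed ratio below the lower bound needs exponentially many value queries.

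| Problem | Games | Lower bound | Algorithm |
|---|---|---|---|
| ALCV | $\theta>1/2$ | $\frac1{2\sqrt s}+\frac32$ | $\frac1{2\sqrt s}+\frac32+8\sqrt s$ |
| ALCV | $\theta\le1/2$ | $\frac32+\sqrt2$ | $4+\delta$ |
| ALCV | $\nu=o(1)$ | $\rho$ | $\rho+\delta$ |
| RLCV | $\theta>1/2$ | $\frac1{2\sqrt s}+\frac32-O(\sqrt s)$ | $\frac1{2\sqrt s}+\frac32+O(\sqrt s)$ |
| RLCV | $\theta\le1/2$ | $1/\theta$ | $(4+\delta)/\theta$ |
| RLCV | $\nu=o(1)$, $\theta\ge1/2$ | $\rho$ | $\rho+\delta$ |

For unrestricted $\nu$, the running time is polynomial in $n$ but exponential in a polynomial of $1/s$ and $1/\delta$. For ALCV, ratio $2\rho+\delta$ is available in time polynomial in all three parameters.

At $\theta=1$, both values are NP-hard to approximate within $n^{1-\gamma}$ for any fixed $\gamma>0$, even in influence games (Theorem 2). The hardness results also show that the additive term in Theorem 6 of [7] cannot be achieved (Remark 1).

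**Related Work.** Schulz and Uhan [16] treat the untruncated case $\eta=0$. They give a 3-approximation of the least-core value and an allocation in the 2-approximate least core. Their framework reduces the value problem to unconstrained submodular maximization, for which the double greedy algorithm [4] later gave the optimal factor 2. Our subject is the effect of a positive threshold. Least cores of other threshold games are studied in [8, 9].

We borrow several ideas from submodular maximization.

- Lemma 2 applies the hybrid argument of [4] to a set sampled independently of the function.
- Lemma 7 uses the unbalanced analysis of double greedy from [14, 15, 3]. We add a multiplier that enforces a supermodular budget.
- Our rounding is pipage rounding [1, 6].
- The oracle lower bounds use the hidden-partition method of [10, 13, 17].

The expression $1/\rho$ also appears in [5], as the guarantee of continuous double greedy under a cardinality bound $sn\le n/2$. That constraint is explicit and linear, whereas ours is defined by the unknown function itself.

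## 2 Model and Problems

### 2.1 Truncated Submodular Profit Games

A game is a triple $(V,\sigma,\eta)$, where $\sigma$ is monotone submodular and $\sigma(\emptyset)=0$. Its profit is $f(S)=\sigma(S)$ if $\sigma(S)\ge\eta$, and $f(S)=0$ otherwise. We scale so that $\sigma(V)=1$ and $\eta=\theta$. Except in Theorem 2, we assume $0<\theta<1$. In an *influence game*, $\sigma(S)$ is proportional to the expected number of target nodes that $S$ activates in the independent cascade model.

### 2.2 Computational Problems

A *$\beta$-approximation* of ALCV returns an allocation $x$ and a number $U$ such that, with probability at least $2/3$,
$$\max_S\,(f(S)-x(S))\le U\le\beta\varepsilon^*.$$
The definition for RLCV is analogous. Our lower bounds hold even if only a number in $[\varepsilon^*,\beta\varepsilon^*]$, or in $[r^*,\beta r^*]$, is required.

A subroutine succeeds *with high probability* (whp) if its failure probability can be reduced to any $\pi>0$ at a cost polynomial in $\log(1/\pi)$. By a union bound, we assume in the analysis that all such calls succeed.

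### 2.3 The Loss Function

We describe a coalition by its complement $T$. Put
$$L(T)=1-\sigma(V\setminus T),\qquad h_x(T)=x(T)-L(T).$$
The function $L$ is monotone supermodular, with $L(\emptyset)=0$ and $L(V)=1$. Conversely, every such function defines a game. Call $T$ *removable* if $L(T)\le s$. Then
$$\varepsilon^*=\min_x\max_{T\text{ removable}}h_x(T),\qquad r^*=\min_x\max_{T\text{ removable}}\frac{h_x(T)}{1-L(T)}.\tag{1}$$
If some $\{i\}$ is not removable, then paying everything to $i$ shows that $\varepsilon^*=r^*=0$. We therefore assume that all singletons are removable. We write $L(T\mid A)=L(T\cup A)-L(A)$, and likewise for other set functions.

Let $K$ be monotone supermodular with $K(\emptyset)=0$. Its multilinear extension $\bar K(z)$ is the expected value of $K$ on a set that contains each $i$ independently with probability $z_i$. The first derivatives and mixed second derivatives of $\bar K$ are nonnegative. Hence $\bar K$ is convex in nonnegative directions, and concave in the directions $\lambda e_i-\lambda'e_j$ with $\lambda,\lambda'\ge0$.

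For $W\subseteq V$, put
$$\varphi_W(p)=\bar L(p\mathbf 1_W),\qquad H_W(p)=pL(W)-\varphi_W(p).$$
We omit the subscript when $W=V$. The function $H_W$ is concave and vanishes at $0$ and $1$. So $H_W\ge0$, and $H_W(p)/(1-p)$ is nondecreasing. Define $p_0$ by $\varphi(p_0)=s$. Then $s\le p_0<1$.

## 3 Computing Absolute Least-Core Value

### 3.1 Hardness of ALCV

**Theorem 1.** Fix $\theta\in(0,1)$ and $\beta\ge1$. In each of the following cases, a $\beta$-approximation of ALCV needs $2^{\Omega(n)}$ value queries for infinitely many $n$.

(i) $\beta<\rho$. This holds even for games with $\nu\le2/n$.

(ii) $\theta>1/2$ and $\beta<\max\{\frac1{2\sqrt s}+\frac32,\ 2+\sqrt3\}$, or $\theta\le1/2$ and $\beta<\frac32+\sqrt2$.

The proof hides a partition of the players into two removable sets. For (ii) we add one or two players, each of whom uses up almost the whole budget $s$ when removed.

**Theorem 2.** For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate ALCV or RLCV within $n^{1-\gamma}$ in influence games with $\theta=1$ and all edge probabilities equal to $1$.

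Both proofs are in Appendix A.

**Remark 1.** At $\theta=0.9$, the proof of Theorem 1(i) gives games with $\varepsilon^*\le0.16$ and with $\varepsilon^*\ge0.39$ that polynomially many queries cannot distinguish. An additive error of $\sigma(V)-\eta+2\delta=0.1+2\delta$ would distinguish them for small $\delta$. So this part of [7, Theorem 6] is false in the value oracle model. By Theorem 2, it also fails for influence games unless P = NP.

The error is in the dynamic program behind [7, Lemma 4]. It credits player $j$ with the same marginal value whichever coalition $j$ joins, and this is valid only for additive $\sigma$.

### 3.2 Approximating ALCV

**Theorem 3 (main theorem).** Let $\theta,\delta\in(0,1)$. ALCV has randomized approximation algorithms with the following ratios.

(i) Ratio $2\rho+\delta$, in time $\mathrm{poly}(n,1/\delta,1/s)$. If $\nu<s$, the same algorithm also has ratio $(\rho+\delta)/(1-\nu/s)$.

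(ii) Ratio $\rho^2/(\rho-1)+\delta$, which is at most $\rho+2+\delta$, in time $2^{\mathrm{poly}(1/\delta,1/s)}\mathrm{poly}(n)$.

(iii) For $\theta>1/2$, ratio $\frac1{2\sqrt s}+\frac32+8\sqrt s$, in time $2^{\mathrm{poly}(1/s)}\mathrm{poly}(n)$.

The plan is to compare $\varepsilon^*$ with $H(p)$ for $p\le p_0$. Lemmas 1–3 bound $\varepsilon^*$ from above, and Lemmas 4 and 5 bound it from below. Their proofs are in Appendix A.

Let $\xi\le\min\{s,1/(8\rho)\}$ be a small parameter, where $1/\xi$ is an integer polynomial in $1/\delta$ and $1/s$. The terms $O(\xi)$ and $O(\sqrt\xi)$ below hide factors polynomial in $1/s$. Put
$$\kappa=1+4\xi,\qquad \rho'=\frac{\rho}{1-4\xi\rho},\qquad C(a,p)=\frac ap+\frac{1-a}{1-p}=2+\frac{(a-p)(1-2p)}{p(1-p)}.\tag{2}$$

A *certificate* is an inequality $y(T)\le\lambda L(T)+c$ that holds for all removable $T$, where $y\in\mathbb R^V_{\ge0}$, $\lambda\in\{0,1\}$ and $c\ge0$. A list of certificates defines the polygon
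$$P=\{(a,\ell)\in[0,1]\times[0,s]:\ a\,y(V)\le\lambda\ell+c\text{ for every listed certificate}\}.$$
A point $(a,\ell)$ stands for a random removable set that contains every player with probability $a$ and has expected loss $\ell$.

**Lemma 1.** Given a list of certificates, one can compute in polynomial time $U=\max_P(a-\ell)$ and an allocation $x$ with $h_x(T)\le U$ for all removable $T$. One can likewise compute $U_{\rm rel}=\max_P\frac{a-\ell}{1-\ell}$ and an allocation with $h_x(T)\le U_{\rm rel}(1-L(T))$ for all removable $T$.

**Lemma 2.** Given $W\subseteq V$, one can generate in time $\mathrm{poly}(n,1/\xi)$ triples $(y,c,c')$ with $y\in\mathbb R^W_{\ge0}$ and $c,c'\ge0$ such that
$$y(W)=L(W)+c-c',\qquad y(T)\le L(T)+c\quad\text{for all }T\subseteq W.$$
Whp, for every $a\in[0,1]$ and $p\in[\xi,1-\xi]$, some triple satisfies
$$(1-a)c+ac'\le\kappa\,C(a,p)H_W(p).$$

**Lemma 3.** Suppose the list contains the certificates of Lemma 2 for $W=V$, and let $(a,\ell)\in P$ with $a\ge\ell$. Then
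$$a-\ell\le\kappa\,C(a,p)H(p)\quad\text{for all }p\in[\xi,1-\xi].$$
For $p=\min\{\max\{a,\xi\},\,p_0,\,1/2\}$ we also have $C(a,p)\le\min\{\rho',\ 2+(a-\ell)/s\}$.

**Lemma 4.** Let $K$ be monotone supermodular on $W$ with $K(\emptyset)=0$. Let $x\in\mathbb R^W_{\ge0}$ and $z\in[0,1]^W$.

(a) One can efficiently sample $z'\in[0,1]^W$ with at most one fractional coordinate, such that $x\cdot z'=x\cdot z$ and $\mathbb E\,\bar K(z')\le\bar K(z)$.

(b) If $x(W)\le1$ and all $x_i\le\xi$, then one can find whp, in time $\mathrm{poly}(n,1/\xi)$, a set $T\subseteq W$ with $x(T)\ge x\cdot z-3\xi$ and $K(T)\le(1-\xi)\bar K(z)$.

**Lemma 5.** For $p\le p_0$, we have $H(p)\le2\varepsilon^*$ and $(1-\nu/s)H(p)\le\varepsilon^*$.

*Proof of Theorem 3(i).* Apply Lemma 1 to the certificates of Lemma 2 for $W=V$. By Lemma 3, $U\le\kappa\rho'H(p)$ for some $p\le p_0$. Choose $\xi$ so that $\kappa\rho'\le\rho+\delta/2$, and apply Lemma 5. ∎

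The factor 2 in Lemma 5 comes from rounding one player who may be highly paid. To avoid it, we treat the highly paid players by enumeration.

*Proof of Theorem 3(ii).*

**Step 1: a response to an allocation.** Given an allocation $x$, let $D=\{i:x_i>\xi\}$ and $W=V\setminus D$. Then $|D|\le1/\xi$. The *candidates* are:

- all subsets of $D$;
- the sets obtained from Lemma 4(b) with $K=L$ and $z=p\mathbf 1_W$, for $p=0,\xi,2\xi,\dots,1$.

The *response* to $x$ is a removable candidate that maximizes $h=h_x$. Let $\alpha\ge0$ be its value. Then
$$h(A)\le\alpha\ \text{ for removable }A\subseteq D,\qquad p\,x(W)-\varphi_W(p)\le\alpha+4\xi\ \text{ for }p\le p_0.\tag{3}$$
For the second inequality, round $p$ down to a multiple of $\xi$. The corresponding candidate has payment at least $p\,x(W)-4\xi$ and loss at most $\varphi_W(p)\le\varphi(p)\le s$.

**Step 2: an allocation with a weak response.** Run the Hedge algorithm [11] over the players for $N=O(\xi^{-2}\log n)$ rounds. In round $t$, use the loss vector $\mathbf 1_{T_t}$, where $T_t$ is the response to the current allocation $x^t$. The regret bound says that
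$$\sum_tx^t(T_t)\le\sum_tx^*(T_t)+\xi N$$
for every allocation $x^*$. Take $x^*$ optimal and subtract $\sum_tL(T_t)$ from both sides. The round with the smallest response value then has
$$\alpha\le\varepsilon^*+\xi.\tag{4}$$
Fix $x,h,D,W,\alpha$ from this round.

**Step 3: certificates.** List the certificates of Lemma 2 for $V$. Next, for every triple of Lemma 2 for $W$, list
$$x(T\cap D)+y(T\cap W)\le L(T)+c+\alpha.\tag{5}$$
This is valid by (3), since $L(T\cap D)+L(T\cap W)\le L(T)$.

Finally, put $m_i=L(i\mid\{j\in D:j<i\})$ for $i\in D$. Then $m(D)=L(D)$, and $m(A)\ge L(A)$ for all $A\subseteq D$. List
$$\sum_{i\in T\cap D}(x_i-m_i)_+\le\alpha.\tag{6}$$
This is valid by (3) applied to the removable set $\{i\in T\cap D:x_i>m_i\}$. Return the allocation and the number $U$ of Lemma 1.

**Step 4: analysis.** Let $(a,\ell)\in P$ attain $U$. Take $p$ from Lemma 3 and write $C=C(a,p)$. Lemmas 3 and 5 give $U\le2\kappa C\varepsilon^*$.

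Suppose first that $\varepsilon^*\le\sqrt\xi$. Since $C\le\rho'$, we get $U=O(\sqrt\xi)$, and so $C\le2+U/s=2+O(\sqrt\xi)$. Hence $U\le(4+O(\sqrt\xi))\varepsilon^*$. This suffices because $\rho^2/(\rho-1)\ge4$.

Now suppose that $\varepsilon^*>\sqrt\xi$. Then $a\ge U\ge\varepsilon^*>\xi$, so $p\le a$. Put $g=-h(W)$. Subadditivity of $h$ on disjoint sets, $h(V)=0$ and certificate (6) give
$$g\le h(D)\le\alpha/a.\tag{7}$$
The coefficients on the left of (5) sum to $1+g+c-c'$. Therefore $U\le\alpha-ag+(1-a)c+ac'$ for every triple. By (3), $H_W(p)\le pg+\alpha+4\xi$. Lemma 2 now gives
$$U\le(1+C)\alpha+(pC-a)g+O(\xi).$$
Here $pC-a=p(1-a)/(1-p)$ lies in $[0,p]$. So by (7),
$$U\le(1+C+p/a)\,\alpha+O(\xi).\tag{8}$$

If $C\le2$, the coefficient of $\alpha$ is at most $4$. If $C>2$, then $C\le a/p+1$ shows that the coefficient is at most $1+C+1/(C-1)=C^2/(C-1)$. This expression increases for $C\ge2$, and $C\le\rho'$. By (4) and $\xi<\sqrt\xi\,\varepsilon^*$, we conclude that
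$$U\le\Big(\frac{\rho^2}{\rho-1}+O(\sqrt\xi)\Big)\varepsilon^*.\qquad∎$$

As $s\to0$, the ratio in (ii) is $\frac1{2\sqrt s}+2+o(1)$. Part (iii) removes the remaining $1/2$ by adding candidates that meet both $D$ and $W$. Its proof is at the end of Appendix A.

## 4 Computing Relative Least-Core Value

RLCV can be computed exactly when $\eta=0$ [7]. For positive thresholds, its approximation ratio diverges at both ends of the range.

**Theorem 4.** Fix $\theta\in(0,1)$.

(i) A $\beta$-approximation of either ALCV or RLCV gives a $(\beta/\theta)$-approximation of the other.

(ii) For fixed $\beta<1/\theta$, a $\beta$-approximation of RLCV needs $2^{\Omega(n)}$ value queries for infinitely many $n$.

(iii) For every $\delta>0$ there is $\nu_0>0$ such that RLCV has a polynomial-time $(\rho+\delta)$-approximation on games with $\nu\le\nu_0$. If $\theta\ge1/2$, every fixed ratio below $\rho$ needs exponentially many queries, even when $\nu\le2/n$.

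Part (i) is immediate from (1), since the denominators there lie in $[\theta,1]$. The other parts are proved in Appendix B. Together with Theorems 1 and 3, this gives the RLCV rows of the table and the order $\Theta(1/(\theta\sqrt{1-\theta}))$ of the optimal ratio.

## 5 Conclusion and Future Work

For fixed $\theta\in(0,1)$, we found the optimal value-oracle ratio for ALCV exactly when all players are small. For general games we found it up to an additive term that vanishes as $\theta\to1$. The two answers differ: large players add $1/2+o(1)$ to the ratio.

The exact ratio for general games at a given $\theta$ remains open. It is also open whether Theorem 3(iii) can be achieved in time polynomial in $1/s$, and whether influence games admit better ratios for $\theta<1$.

## A Appendix of Section 3

Fix a small $\gamma>0$. Let $N$ be a set of even size $m\ge1/\gamma$, split uniformly at random into halves $N_1,N_2$. For $T\subseteq N$, put $t=|T|/m$ and $d=(|T\cap N_1|-|T\cap N_2|)/m$. Define
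$$Q_0(T)=t^2,\qquad Q_1(T)=t^2-(|d|-\gamma)_+^2.$$

**Lemma 6.** Both functions are monotone supermodular, with $Q_j(\emptyset)=0$, $Q_j(N)=1$ and all marginals at most $2/m$. Moreover $Q_1(N_1)=Q_1(N_2)\le\gamma$. Distinguishing $Q_0$ from $Q_1$ with success probability $2/3$ needs $\Omega(e^{\gamma^2m})$ queries.

*Proof.* Let $u=|T\cap N_1|/m$, $v=|T\cap N_2|/m$ and $\psi(d)=(|d|-\gamma)_+^2$. The partial derivatives of $(u+v)^2-\psi(u-v)$ are $2(u+v)\mp\psi'(u-v)$. They are nonnegative because $|\psi'(d)|\le2|d|$. They are nondecreasing in $u$ and in $v$ because $\psi'$ is 2-Lipschitz. So $Q_1$ is monotone supermodular, and clearly so is $Q_0$. The largest marginal is the one at $N$, which equals $1-(1-1/m)^2\le2/m$. Also $Q_1(N_j)=\gamma-\gamma^2$.

Fix the random bits of an algorithm and run it on $Q_0$. Its queries do not depend on the split. By Hoeffding's inequality for sampling without replacement, each query has $|d|>\gamma$ with probability at most $2e^{-\gamma^2m}$. If no query has $|d|>\gamma$, the run on $Q_1$ is identical. ∎

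*Proof of Theorem 1.* We build a game $j$ from $Q_j$, with value $\varepsilon_j^*$. By Lemma 6, it suffices to show that $\varepsilon_1^*>\beta\varepsilon_0^*$ for small $\gamma$.

(i) Let $V=N$ and $L_j=wt+(1-w)Q_j$. Here $w=2(s-\gamma)$ if $s\le1/2$, and $w=0$ otherwise. Then $\nu\le2/n$.

In game 1 both halves are removable, and one of them is paid at least $1/2$. Hence
$$\varepsilon_1^*\ge(1-w)(1/2-\gamma).$$
In game 0, the uniform allocation has $h_x(T)=(1-w)t(1-t)$. Hence
$$\varepsilon_0^*\le(1-w)\tau(1-\tau),$$
where $\tau$ is the largest real $t\le1/2$ with $wt+(1-w)t^2\le s$.

If $s>1/2$, then $\tau=1/2$. If $s\le1/2$, then $\tau\to\sqrt s/(\sqrt s+\sqrt\theta)$ as $\gamma\to0$. In both cases the ratio of the two bounds tends to $\rho$. At $s=0.1$ the bounds tend to $0.4$ and $0.15$, as used in Remark 1.

(ii) Let $k=2$ if $\theta>1/2$, and $k=1$ otherwise. Add a set $B$ of $k$ players to $N$. Put $w=s-\gamma$ and $M=1-kw\ge1-ks>0$, and define
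$$L_j(T)=w|T\cap B|+M\,Q_j(T\cap N).$$

In game 1, split $V$ into two sets, each consisting of one half $N_j$ and at most one member of $B$. Both sets are removable, and their values of $h_x$ sum to at least $M(1-2\gamma)$. So $\varepsilon_1^*\ge M(1/2-\gamma)$.

For game 0, put
$$\tau=\min\Big\{1,\sqrt{\tfrac{s}{1-ks}}\Big\},\qquad\lambda=\max_{0\le t\le\tau}\frac{t(1-t)}{1+kt}\le\frac14.$$
Pay $w+M\lambda$ to each member of $B$, and divide the remaining $M(1-k\lambda)$ equally over $N$. Let $T$ be removable and put $t=|T\cap N|/m$. For $\gamma<s/2$, the set $T$ contains at most one member of $B$.

- If it contains none, then $t\le\tau$ and $h_x(T)=M((1-k\lambda)t-t^2)\le M\lambda$.
- If it contains one, then $Mt^2\le\gamma$ and $h_x(T)\le M\lambda+\sqrt\gamma$.

As $\gamma\to0$, the ratio of our bounds on $\varepsilon_1^*$ and $\varepsilon_0^*$ tends to
$$\frac1{2\lambda}=\inf_{0<t<\tau}\Big(\frac1{2t}+\frac{k+1}{2(1-t)}\Big)\ge\frac{(1+\sqrt{k+1})^2}{2},$$
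by Cauchy–Schwarz. The right side is $3/2+\sqrt2$ for $k=1$ and $2+\sqrt3$ for $k=2$.

For $k=2$, the bracket is also at least $\frac1{2t}+\frac32+\frac{3t}2$. If $t\le\sqrt s$, this is at least $\frac1{2\sqrt s}+\frac32$. If $\sqrt s<t<\tau$, the same bound follows from $\frac1{2t}\ge\frac{\sqrt{1-2s}}{2\sqrt s}\ge\frac1{2\sqrt s}-\sqrt s$. ∎

*Proof of Theorem 2.* Take a graph $G$ with $n$ vertices and at least one edge. The vertices are the players and the edges are the targets. Each vertex activates its incident edges with probability $1$.

At $\theta=1$, the removable sets are the independent sets of $G$, and they have loss $0$. By (1) and linear programming duality, $\varepsilon^*=r^*=1/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number. We have $\chi_f\le\chi\le(1+\ln n)\chi_f$ [12]. Approximating $\chi$ within $n^{1-\gamma'}$ is NP-hard for every $\gamma'>0$ [18]. Take $\gamma'=\gamma/2$. ∎

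*Proof of Lemma 1.* Let $Q$ be the polytope of all $(z,\ell)\in[0,1]^V\times[0,s]$ with $y\cdot z\le\lambda\ell+c$ for every listed certificate. It contains $(\mathbf 1_T,L(T))$ for every removable $T$. If $(z,\ell)\in Q$, then $(\min_iz_i,\ell)\in P$, because $y\ge0$. For any $\mu$, the minimax theorem gives
$$\min_x\max_Q\,(x\cdot z-\mu\ell)=\max_Q\,(\min_iz_i-\mu\ell)\le\max_P\,(a-\mu\ell).$$
A minimizing allocation is found by linear programming, after dualizing the inner maximum. Take $\mu=1$ for the first claim and $\mu=1-U_{\rm rel}$ for the second. ∎

*Proof of Lemma 2.* We first associate a triple with each $R\subseteq W$. For $i\in W$, let
$$X_i=\{j\in R:j<i\},\qquad Y_i=X_i\cup\{j\in W:j>i\}.$$
Put $u_i=L(i\mid X_i)$ and $v_i=L(i\mid Y_i)$, so that $0\le u_i\le v_i$. Telescoping gives
$$u(R)=L(R),\qquad v(W\setminus R)=L(W)-L(R).\tag{9}$$
Let $y=v$ on $R$ and $y=u$ on $W\setminus R$. Put $c=(v-u)(R)$ and $c'=(v-u)(W\setminus R)$. By (9), $y(W)=L(W)+c-c'$.

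Given $T\subseteq W$, change $T$ into $R$ one element at a time, in increasing order. When $i$ is treated, the other elements of the current set form a set between $X_i$ and $Y_i$. Hence
$$L(R)-L(T)\le v(R\setminus T)-u(T\setminus R)=v(R)-y(T)=L(R)+c-y(T).$$
This is $y(T)\le L(T)+c$.

Now let $R$ contain each element of $W$ independently with probability $p$. The pair $(u_i,v_i)$ is independent of the event $i\in R$. So (9) gives $p\,\mathbb Eu(W)=\varphi_W(p)$ and $(1-p)\,\mathbb Ev(W)=L(W)-\varphi_W(p)$. Thus $\mathbb E(v-u)(W)=H_W(p)/(p(1-p))$, and
$$\mathbb Ec=\frac{H_W(p)}{1-p},\qquad\mathbb Ec'=\frac{H_W(p)}p,\qquad\mathbb E[(1-a)c+ac']=C(a,p)H_W(p).$$

If $H_W(p)=0$, then $c=c'=0$ always. Otherwise, for $w\in[0,1]$, put
$$Z_w=(1-w)\frac{c}{\mathbb Ec}+w\frac{c'}{\mathbb Ec'}.$$
By Markov's inequality, $Z_w\le1+\xi$ with probability at least $\xi/2$. So whp, polynomially many samples include one with $Z_{w'}\le1+\xi$ for each multiple $w'$ of $\xi$ in $[0,1]$.

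For any $w$, the interval $[(1-\xi)w,(1-\xi)w+\xi]$ contains such a $w'$, and $Z_{w'}\ge(1-\xi)Z_w$. Taking $w=a/(p\,C(a,p))$, we see that for every $a$ some sample satisfies
$$(1-a)c+ac'\le\frac{1+\xi}{1-\xi}\,C(a,p)H_W(p).$$

Sample in this way at every density $p'$ whose odds $p'/(1-p')$ have the form $\xi(1+\xi)^j\le1/\xi$, with $j=0,1,\dots$. Every $p\in[\xi,1-\xi]$ has such a $p'\le p$ with odds smaller by a factor of at most $1+\xi$. We have
$$C(a,p)H_W(p)=\frac{H_W(p)}{1-p}\Big(1-a+a\,\frac{1-p}p\Big),$$
and the first factor is nondecreasing. So replacing $p$ by $p'$ costs a factor of at most $1+\xi$. Finally, $(1+\xi)^2/(1-\xi)\le\kappa$. ∎

*Proof of Lemma 3.* For $W=V$, the constraint $a\,y(V)\le\ell+c$ reads $a-\ell\le(1-a)c+ac'$. The first claim then follows from Lemma 2.

Take the specified $p$ and write $C=C(a,p)$. If $p\ge a$ or $p=1/2$, then $C\le2$ by (2), and we are done. Otherwise $s\le p=p_0<\min\{a,1/2\}$. In this case $C\le a/s+1\le2+(a-\ell)/s$.

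Moreover $H(p)=p-s$, so the first claim gives $a-s\le\kappa C(p-s)$. Equivalently, $a-p\le(\kappa C-1)(p-s)$. By (2),
$$C-2\le k(\kappa C-1),\qquad\text{where }k=\frac{(1-2p)(p-s)}{p(1-p)}\ge0.$$
The arithmetic–geometric mean inequality gives
$$1-k=\frac{\theta p^2+s(1-p)^2}{p(1-p)}\ge2\sqrt{\theta s}=\frac1{\rho-1}.$$
Hence $(C-1)/(\rho-1)\le(C-1)(1-k)\le1+4\xi C$, which implies $C\le\rho'$. ∎

*Proof of Lemma 4.* (a) First set $z_i=0$ wherever $x_i=0$. This does not increase $\bar K$. While two coordinates $i,j$ are fractional, consider the maximal segment of the cube through $z$ in direction $x_je_i-x_ie_j$. Move to a random endpoint, chosen so that the mean is $z$. This preserves $x\cdot z$ and makes one more coordinate integral. By concavity, it does not increase $\bar K$ in expectation.

(b) Apply (a) to $(1-2\xi)z$ and let $T=\{i:z_i'=1\}$. Then $x(T)\ge x\cdot z-3\xi$ always. By convexity along rays,
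$$\mathbb EK(T)\le(1-2\xi)\bar K(z)\le(1-\xi)^2\bar K(z).$$
By Markov's inequality, $K(T)\le(1-\xi)\bar K(z)$ with probability at least $\xi$. Repeat, and keep the set with the least $K(T)$. ∎

*Proof of Lemma 5.* Let $x$ be an optimal allocation. Apply Lemma 4(a) to $p\mathbf 1_V$. Some outcome $z'=\mathbf 1_T+te_i$, with $0\le t<1$, has $x\cdot z'=p$ and $\bar L(z')\le\varphi(p)\le s$. So $T$ is removable, and
$$H(p)\le(1-t)h_x(T)+t\,h_x(T\cup\{i\})\le h_x(T)+t\,h_x(\{i\})\le2\varepsilon^*.$$

The second claim is trivial if $\nu\ge s$. If $\nu<s$, repeat the argument at $p'=(1-\nu/s)p$. By convexity, $\varphi(p')\le s-\nu$. Every marginal of $L$ is at most $\nu$, so $T\cup\{i\}$ is also removable. Therefore $\varepsilon^*\ge H(p')\ge(1-\nu/s)H(p)$. ∎

Theorem 3(iii) needs a version of double greedy that respects a supermodular budget.

**Lemma 7.** Let $K:2^W\to[0,1]$ be monotone supermodular with $K(\emptyset)=0$, and let $b\ge0$. Suppose that $0\le x_i\le\xi$ on $W$ and $x(W)\le1$. Put $F(T)=x(T)-K(T)$. In time $\mathrm{poly}(n,1/\xi)$ one can find whp a set $T'\subseteq W$ with $K(T')\le b$ such that
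$$(1+r)^2F(T')\ge2rF(T)+r^2F(W)-14\xi$$
for all $T\subseteq W$ and $r\in[0,1]$ with $r^2+2rK(T)\le(1+r)^2b$.

*Proof.* If $b\le\xi^2$, the condition forces $r\le2\xi$, and $T'=\emptyset$ works. Assume $b>\xi^2$. Put
$$\Lambda=\frac4{\xi^2},\qquad\omega=\frac\xi{8n},\qquad\zeta=\frac{\omega}{2(1+\Lambda)}.$$

**Step 1: a continuous estimate of $\bar K$.** Draw independent uniform points $u^1,\dots,u^N\in[0,1]^W$, and put
$$\hat K(z)=\frac1N\sum_{k=1}^N\int_0^1K\big(\{i:u_i^k+\tau\zeta/(3n)\le z_i\}\big)\,d\tau.$$
Each integral can be evaluated with $n+1$ queries. The function $\hat K$ is $(3n^2/\zeta)$-Lipschitz in the maximum norm, and its mean is within $\zeta/3$ of $\bar K$. Apply Hoeffding's inequality and a union bound on a grid of inverse-polynomial mesh. For $N=\mathrm{poly}(n,1/\xi)$, this shows that whp $|\hat K-\bar K|\le\zeta$ on the whole cube.

**Step 2: double greedy with a multiplier.** For $\mu\in[0,\Lambda]$, let $G(z)=x\cdot z-(1+\mu)\bar K(z)$. We choose $z_1,z_2,\dots$ in order. At step $i$, let $X$, $Y$ and $O$ agree with $z$ on the earlier coordinates. On the other coordinates, let them agree with $\mathbf 0$, $\mathbf 1_W$ and $\mathbf 1_T$ respectively.

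Put $g=\partial_iG(X)$ and $g'=-\partial_iG(Y)$. Submodularity gives $-g'\le\partial_iG(O)\le g$. Differences of $\hat K$ give estimates $\hat g,\hat g'$ with error at most $\omega$. Set
$$A=\hat g_++\omega,\qquad B=\hat g'_++\omega,\qquad z_i=\frac A{A+B}.$$
Then $g_+\le A\le g_++2\omega$, and likewise for $B$ and $g'$.

In this step, $G(O)$ falls by at most $\max\{(1-z_i)g,\ z_ig'\}\le AB/(A+B)$. The value $G(X)$ changes by $z_ig$, and we claim that $z_ig\ge z_iA-4\omega$. This is clear if $g\ge0$. If $g<0$, then $A\le2\omega$ and $-g\le g'\le B$, so $z_ig\ge-2\omega$, and the claim follows. Symmetrically, $G(Y)$ changes by $(1-z_i)g'\ge(1-z_i)B-4\omega$.

Thus $G(X)+r^2G(Y)+2rG(O)$ changes by at least $(A-rB)^2/(A+B)-8\omega\ge-8\omega$. Summing over the steps, the final point $z=z(\mu)$ satisfies
$$(1+r)^2G(z)\ge2rG(\mathbf 1_T)+r^2G(\mathbf 1_W)-\xi\quad\text{for all }T\subseteq W,\ r\in[0,1].\tag{10}$$

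**Step 3: choosing the multiplier.** With $r=0$, inequality (10) gives $\bar K(z(\Lambda))\le(1+\xi)/(1+\Lambda)\le\xi^2/2$. So $\hat K(z(\Lambda))<b$.

If $\hat K(z(0))\le b+\zeta$, take $\mu=0$. Otherwise, use bisection to find $\mu$ with $|\hat K(z(\mu))-b|\le\zeta$. Since $A+B\ge2\omega$, each $z_i$ is a $\mathrm{poly}(n,1/\xi)$-Lipschitz function of $\mu$ and the earlier coordinates. So $\mu\mapsto\hat K(z(\mu))$ is $2^{\mathrm{poly}(n,1/\xi)}$-Lipschitz. Polynomially many bisection steps and bits of precision therefore suffice.

In both cases, $\bar K(z)\le b+2\zeta$ and $\mu\bar K(z)\ge\mu b-2\Lambda\zeta$. For $T$ and $r$ as in the lemma, it follows that
$$\mu\big[(1+r)^2\bar K(z)-2rK(T)-r^2K(W)\big]\ge-8\Lambda\zeta\ge-\xi.$$
Adding this to (10) gives
$$(1+r)^2\big(x\cdot z-\bar K(z)\big)\ge2rF(T)+r^2F(W)-2\xi.$$
Round $z$ by Lemma 4(b). The resulting set has $K(T')\le(1-\xi)(b+2\zeta)\le b$, and the left side loses at most $12\xi$. ∎

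*Proof of Theorem 3(iii).* Suppose first that $1/100<s<1/2$. Since $\theta^{-1/2}\le1+s$,
$$\frac{\rho^2}{\rho-1}=2+\frac1{2\sqrt{\theta s}}+2\sqrt{\theta s}\le\frac1{2\sqrt s}+2+\frac52\sqrt s\le\frac1{2\sqrt s}+\frac32+\frac{15}2\sqrt s.$$
So part (ii) with $\delta=\sqrt s/2$ suffices.

Now let $s\le1/100$, and put $\beta=\frac1{2\sqrt s}+\frac32+6\sqrt s$. We enlarge the list of candidates in Step 1 of part (ii). For each removable $A\subseteq D$, apply Lemma 7 with $K=L(\cdot\mid A)$ and budget $s-L(A)$, and add the removable set $A\cup T'$. The analysis of part (ii) remains valid.

Put $\bar\alpha=\alpha+14\xi$. Submodularity gives $h(W\mid A)\ge h(W\mid D)=-h(D)$. So for removable $A\subseteq D$, for $T\subseteq W$ and for $r\in[0,1]$, Lemma 7 gives
$$(1+r)^2(\bar\alpha-h(A))\ge2r\,h(T\mid A)-r^2h(D)\tag{11}$$
whenever $r^2+2rL(T\mid A)\le(1+r)^2(s-L(A))$.

**Case 1: $h(D)\le9\bar\alpha$.** We show that $h(A\cup T)\le\beta\bar\alpha$ for every removable $A\cup T$ with $A\subseteq D$ and $T\subseteq W$. Write $s-L(A)=t^2s$ with $t\in[0,1]$, and put $u=h(T\mid A)$. Then $u\le h(T)$ and $L(T)\le L(T\mid A)\le t^2s$.

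First apply (11) with $\emptyset$ in place of $A$, and with $1/r=1/\sqrt s-1+t^2$. Its condition holds because
$$1+\frac{2t^2s}r\le1+2t^2\sqrt s\le s\Big(1+\frac1r\Big)^2.$$
Since $r\le\frac{10}9\sqrt s$, we obtain
$$u\le\Big(\frac1{2r}+1+5r\Big)\bar\alpha\le\Big(\frac1{2\sqrt s}+\frac12+\frac{t^2}2+6\sqrt s\Big)\bar\alpha.\tag{12}$$

If $u\le\bar\alpha/(2\sqrt s)$, then $h(A)\le\bar\alpha$ already gives the claim. Otherwise apply (11) to $A$ with $r=t\sqrt s$. Its condition holds because $r^2+2r^3\le(1+r)^2r^2$. We get
$$\bar\alpha-h(A)\ge\frac{t(1-9s)}{(1+\sqrt s)^2}\,\bar\alpha\ge\frac{t^2}2\,\bar\alpha.$$
Together with (12), this gives $h(A\cup T)=h(A)+u\le\beta\bar\alpha$.

In this case the algorithm returns $(x,\beta\bar\alpha)$ if $\beta\bar\alpha<U$, and the output of part (ii) otherwise.

**Case 2: $h(D)>9\bar\alpha$.** The algorithm returns the output of part (ii). Suppose that $\varepsilon^*>\sqrt\xi$, and use the notation of Step 4. By (7), $a\le1/9$.

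If $C>2$, then $p=p_0<a$, and Lemma 3 gives
$$a-s\le(a/p+1)(p-s)+O(\xi).$$
This rearranges to $as/p\le p+O(\xi)$. Since $p\ge s$, it follows that $(a/p)^2\le a/s+O(\xi)$. Hence $C\le1+\frac1{3\sqrt s}+O(\xi)$. The last bound also holds when $C\le2$. By (8),
$$U\le\Big(\frac1{3\sqrt s}+3\Big)\alpha+O(\xi)\le\beta\alpha+O(\xi).$$

In both cases, if $\varepsilon^*>\sqrt\xi$, then (4) shows that the returned number is at most $(\beta+O(\sqrt\xi))\varepsilon^*$. If $\varepsilon^*\le\sqrt\xi$, it is at most $(4+O(\sqrt\xi))\varepsilon^*$ by Step 4, and $4\le\beta$. Choose $\xi$ so that the error terms are at most $2\sqrt s$. ∎

## B Appendix of Section 4

*Proof of Theorem 4(ii).* Put $\gamma=\theta/5$ and fix a large integer $k$. For $u\in\mathbb R^k$, let $\bar u$ be the mean of its coordinates, and put
$$z_0(u)=\max\{\bar u,\ \max_ju_j-3\gamma\}.$$
Let $z_1$ be the convolution of $z_0$ with a smooth even probability density supported on $[-\gamma,\gamma]^k$. Put $z=(1-\gamma)z_1+\gamma\bar u$. The function $z$ is smooth and has three properties:

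- $\partial_jz\ge\gamma/k$ for every $j$;
- $z(u)=\bar u$ whenever $\max_ju_j\le\bar u+\gamma$, because $z_0$ equals the mean throughout $u+[-\gamma,\gamma]^k$;
- $z(e_j)\ge(1-\gamma)(1-4\gamma)\ge1-\theta$.

For a large constant $\lambda$, all second derivatives
$$\partial_{ij}\big(1-e^{-\lambda z}\big)=\lambda e^{-\lambda z}\big(\partial_{ij}z-\lambda\,\partial_iz\,\partial_jz\big)$$
are nonpositive on $[0,1]^k$. Define
$$F(t)=\theta\min\Big\{1,\ \frac{1-e^{-\lambda t}}{1-e^{-\lambda(1-\theta)}}\Big\}.$$

Let $V=N\cup\{b\}$, and split $N$ uniformly at random into equal parts $N_1,\dots,N_k$. For $S\subseteq V$, put $u_j=|S\cap N_j|/|N_j|$ and
$$\sigma_0(S)=F(\bar u)+(1-\theta)\mathbf 1[b\in S],\qquad\sigma_1(S)=F(z(u))+(1-\theta)\mathbf 1[b\in S].$$
Both functions are monotone submodular, since taking the minimum with a constant preserves this property. Both equal $0$ at $\emptyset$ and $1$ at $V$. The function $\sigma_0$ does not depend on the split. On a fixed query, the two functions agree except with probability $2^{-\Omega(n)}$. As in Lemma 6, distinguishing them needs exponentially many queries.

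In game 1, the parts $N_j$ are $k$ disjoint coalitions with profit $\theta$ each. So $r^*\ge1-1/(k\theta)$.

In game 0, pay $1-\theta$ to $b$ and divide $\theta$ equally over $N$. A coalition that contains $b$ receives at least $1-\theta$. A coalition without $b$ has positive profit only if $\bar u\ge1-\theta$. In that case its profit is $\theta$ and it receives at least $(1-\theta)\theta$. So $r^*\le\theta$.

The ratio of the two bounds tends to $1/\theta$ as $k$ grows. ∎

*Proof of Theorem 4(iii).* Take $\xi\le\theta/2$. The algorithm returns $U_{\rm rel}$ and its allocation from Lemma 1, using the certificates of Lemma 2 for $W=V$. Put
$$R(p)=\frac{H(p)}{1-\varphi(p)}=\frac{H(p)}{1-p+H(p)}.$$
This function is nondecreasing, and $R(p_0)=H(p_0)/\theta$.

We first show that $U_{\rm rel}\le\kappa\rho'R(p_0)$. If $p_0>1-\xi$, then $R(p_0)=1-(1-p_0)/\theta\ge1/2$, and $U_{\rm rel}\le1$ suffices. Otherwise, let $(a,\ell)$ attain $U_{\rm rel}$ and put $u=a-\ell\ge0$.

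- Suppose $a>p_0$. Then $C(a,p_0)\le\rho'$, by (2) if $p_0\ge1/2$ and by Lemma 3 otherwise. So $U_{\rm rel}\le u/\theta\le\kappa\rho'R(p_0)$.
- Suppose $a\le p_0$, and put $p=\max\{a,\xi\}\le p_0$. Then $C(a,p)\le2$, so $u\le2\kappa H(p)$. Hence $U_{\rm rel}=u/(1-a+u)\le2\kappa R(p)\le2\kappa R(p_0)$.

Next we bound $r^*$ from below. Assume $\tau=\nu/s<1$ and put $p'=(1-\tau)p_0$. Round $p'\mathbf 1_V$ as in Lemma 5, using an allocation $x$ that attains $r^*$. Both resulting sets are removable, so both satisfy $x(T)-(1-r^*)L(T)\le r^*$. Averaging gives $p'-(1-r^*)\varphi(p')\le r^*$, that is, $R(p')\le r^*$.

Since $H(p')\ge(1-\tau)H(p_0)$ and $1-p'\le1-p_0+\tau$, we get
$$r^*\ge\frac{(1-\tau)H(p_0)}{\theta+\tau}.$$
The approximation ratio is therefore at most $\kappa\rho'(1+\tau/\theta)/(1-\tau)$. This is at most $\rho+\delta$ when $\xi$ and $\nu$ are small enough.

For the lower bound, let $s\le1/2$ and use the games of Theorem 1(i). In game 1, both halves have loss at least $w/2=s-\gamma$. So $r_1^*\ge(1-w)(1/2-\gamma)/(\theta+\gamma)$. In game 0, $r_0^*\le\varepsilon_0^*/\theta$. With the earlier bound on $\varepsilon_0^*$, the ratio again tends to $\rho$ as $\gamma\to0$. ∎
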